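# Evaluation complexity of cubic regularization with a learned norm for convex unconstrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cartis, Gould and Toint showed that adaptive cubic regularization minimizes a convex function with Lipschitz Hessian to accuracy $\epsilon$ in $\mathcal O(\epsilon^{-1/2})$ evaluations. Accelerated methods have since reached $\mathcal O(\epsilon^{-2/7})$, which is optimal in high dimension if only the Lipschitz constant is taken into account. We give a deterministic method whose complexity depends instead on the whole spectrum of a matrix that bounds the variation of the Hessian. The method is given neither this matrix nor any other problem constant. It never needs more than $\mathcal O(\epsilon^{-2/7})$ evaluations. If the eigenvalues decay like $i^{-\beta}$, for any $\beta\ge0$, it needs $\mathcal O(\epsilon^{-2/(7+2\beta)})$, and if they decay geometrically it needs polylogarithmically many. These bounds do not depend on the dimension. A lower bound shows that they are optimal up to a constant for polynomial decay, and up to logarithmic factors for every spectrum.

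**Keywords:** cubic regularization, convex optimization, evaluation complexity, variable metric, inscribed ellipsoids

## 1. Introduction

Let $f$ be convex on $\mathbb R^n$, with gradient $g$, an $L$-Lipschitz Hessian $H$, and minimum $f_*=f(x_*)$. We count the evaluations needed to ensure
$$f(x_k)-f_*\le\epsilon, \tag{1}$$
where one evaluation returns $f$, $g$ and $H$ at one point. Write $R=\|x_0-x_*\|$.

For objectives with bounded level sets, Cartis, Gould and Toint [8, Theorem 3.3] proved an $\mathcal O(\epsilon^{-1/2})$ bound for adaptive regularization with cubics (ARC), extending a result of Nesterov and Polyak [22]. Acceleration lowered the exponent to $1/3$ [21], and then to $2/7$ up to a logarithm [19]. The bound $\mathcal O((LR^3/\epsilon)^{2/7})$ was reached in [7,15], and it cannot be improved in high dimension [2]. Recent work extends it to inexact Hessians, with or without knowledge of the problem constants [1,10].

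The hard examples in [2] have a Hessian that varies at the full rate $L$ in many orthogonal directions. Many objectives do not. To measure the difference, we replace $L$ by two positive semidefinite matrices $A$ and $G$ such that
$$H(x)-H(y)\preceq\|x-y\|_G\,A\quad\text{for all }x,y, \tag{2}$$
where $\|s\|_W=(s^TWs)^{1/2}$. This is no restriction, since $A=LI$ and $G=I$ are always admissible, but much smaller matrices often are too. For example, let $f$ be any convex quadratic plus $\frac1m\sum_j\phi_j(w_j^Tx)$, where $\|w_j\|\le1$ and each $\phi_j$ is convex with $1$-Lipschitz second derivative. Then (2) holds with $G=I$ and $A=\frac1m\sum_jw_jw_j^T$.

Our method regularizes in a norm that it learns. Given a base point $y$, a weight $\sigma>0$ and a matrix $0\prec P\preceq I$, put $M=P^{-1}$ and
$$m(s)=f(y)+g(y)^Ts+\tfrac12s^TH(y)s+\tfrac13\sigma\|s\|_M^3 .$$
The accuracy of the model is measured by
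$$e(y,s)=g(y+s)-g(y)-H(y)s,\qquad \varrho(y,s)=\|e(y,s)\|_P/\|s\|_M^2 .$$

**Algorithm 1.1 (one iteration).** *Given $y$, $\sigma$ and $P$:*

1. *If $g(y)=0$, stop, since $y$ is a minimizer. Otherwise compute any $s$ with*
$$\|\nabla m(s)\|_P\le\tfrac14\sigma\|s\|_M^2. \tag{3}$$
2. *Evaluate at $y+s$. The iteration is successful if $\varrho(y,s)\le\sigma/4$, and unsuccessful otherwise.*

Condition (3), of the type used in [6], allows inexact subproblem solutions and forces $s\ne0$. After an unsuccessful iteration ARC would increase $\sigma$, which penalizes all directions. We instead locate two nearby points with different Hessians and enlarge $M$ in two directions only. After a successful iteration, a cutting-plane rule selects the next base point.

Let $a_1\ge\dots\ge a_n$ be the eigenvalues of $A$. When $G=I$, our main result (Theorem 3.5) bounds the number of evaluations by
$$\mathcal O\Big(1+\sum_{i=1}^n\log^+\frac{a_iR^3}{i^{7/2}\epsilon}\Big),$$
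apart from a start-up cost independent of $\epsilon$ and, for irregular spectra, a factor $\log\log\epsilon^{-1}$. With $Q=LR^3/\epsilon\ge4$, one and the same algorithm achieves all of the following.

| Hypothesis in (2) | Order of the number of evaluations |
|---|---|
| $G=I$, $A=LI$ | $n\log(1+Q^{2/7}/n)$, which is $\mathcal O(Q^{2/7})$ |
| $G=I$, $a_i\le Li^{-\beta}$, any $\beta\ge0$ | $Q^{2/(7+2\beta)}$ |
| $G=A$, $(\operatorname{tr}A)^{3/2}\le L$ | $Q^{1/5}$ |
| $G=I$, $a_i\le L2^{1-i}$ | $\log^2Q\,\log\log Q$ |
| $G=I$, $a_1\le L$, $\operatorname{rank}A\le r$ | $r\log Q\,\log\log Q$ |

The first row covers the hypotheses of [8, Theorem 3.3], and we claim no novelty for its order. The other rows go below the exponent $2/7$ without any additional derivative or growth condition. We know of no published second-order bounds of this kind.

Several ingredients have precedents. Spectral decay is classically exploited by conjugate gradients [3], and low rank or spectral structure has been used to make cubic subproblems cheaper [9,13]. Accelerated level methods are due to Lan [16]. Acceleration is combined with localization to improve first-order rates in mismatched geometries in [17,18]. The preprint [25] treats the transition between the dimension-free and cutting-plane regimes, and uses an alternative between descent and an epigraph cut that resembles Lemma 3.2. Our cutting-plane rule is a regularized method of inscribed ellipsoids [24], written in homogeneous coordinates in the spirit of [14]. The norm update is related to space dilation [23], and determinant potentials are standard in online learning [12]. The key new step is in Section 2.2, where $A$ is learned from Hessian differences at a constant amortized cost per update.

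Section 2 bounds the cost of learning the norm. Section 3 analyses the complete method and states the lower bound, which is proved in the appendix. Section 4 concludes.

## 2. The complexity of learning the regularization norm

Following the labels of [8] where possible, we assume throughout:

**AF.3** $f\in C^2(\mathbb R^n)$.

**AF.6″** Condition (2) holds for some $A,G\succeq0$.

**AF.7** $f$ is convex.

**AF.8′** $f$ has a minimizer $x_*$.

Exchanging $x$ and $y$ shows that (2) also bounds $H(y)-H(x)$. Let $\gamma_1\ge\dots\ge\gamma_n$ be the eigenvalues of $G$, and put $\bar\gamma_i=(\gamma_1+\dots+\gamma_i)/i$. The method starts from an arbitrary weight $\sigma_0>0$. For the analysis only, fix any numbers
$$L_1\ge\dots\ge L_n\ge0\quad\text{with}\quad L_i\ge a_i\sqrt{\bar\gamma_i},\qquad L_1\ge\sigma_0. \tag{4}$$
Then $H$ is $L_1$-Lipschitz. Since $P\preceq I\preceq M$, we always have
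$$\varrho(y,s)\le L_1/2. \tag{5}$$

We write $\log$ for the binary logarithm, $\ln$ for the natural one, and $\log^+=\max(0,\log)$. For $\omega>0$, define
$$\mathcal N(\omega)=\sum_{i=1}^n\log^+\frac{L_i}{i^{7/2}\omega},\qquad J(\omega)=\#\{i:L_i>i^{7/2}\omega\}.$$
As a function of $\log(1/\omega)$, $\mathcal N$ is continuous, convex and piecewise linear with slope $J$. Hence, for each $K>0$, there is a unique $\theta_K$ with $\mathcal N(\theta_K)=K$.

### 2.1 Some useful properties

**Lemma 2.1.** *For $K,\omega>0$ and $t\ge0$:*

(i) $\theta_1\ge L_1/2$ *and* $\theta_K\ge2^{-K/2}\theta_{K/2}$;

(ii) $\mathcal N(2^{-t}\omega)\le\mathcal N(\omega)+tn$;

(iii) $\mathcal N(2^{-20}\omega)=\mathcal O(1+\mathcal N(\omega))$.

*Proof.* The slope is at most $n$, and it is at least $1$ wherever $\mathcal N>0$. This gives (i) and (ii).

For (iii), let $J=J(\omega)$. Each term of $\mathcal N(\omega)$ with $i\le J/2$ is at least $7/2$, so $J\le1+\mathcal N(\omega)$. If $64(J+1)\le i\le n$, then $L_i\le L_{J+1}\le2^{-21}i^{7/2}\omega$. Hence the slope between $\omega$ and $2^{-20}\omega$ is at most $64(J+1)$. ∎

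**Lemma 2.2.** *On a successful iteration, $g^+=g(y+s)$ and $p=-s^Tg^+$ satisfy*
$$p>0,\qquad \|g^+\|_P^3\le\tfrac{27}2\sigma p^2. \tag{6}$$

*Proof.* We have $g^+=-\sigma\|s\|_MMs+\nabla m(s)+e(y,s)$, and the sum of the last two terms has $P$-norm at most $\frac12\sigma\|s\|_M^2$. Thus $p\ge\frac12\sigma\|s\|_M^3$ and $\|g^+\|_P\le\frac32\sigma\|s\|_M^2$. ∎

### 2.2 Relating unsuccessful iterations to the spectrum

For a symmetric matrix $E$, let $|E|_P=\max\{|v^TEv|:\|v\|_M=1\}$, so that $\|Es\|_P\le|E|_P\|s\|_M$.

**Algorithm 2.1 (norm update after an unsuccessful iteration).** *Start from the pair $(y,s)$ of that iteration, with $j=1$.*

1. *Put $d=s/2$, evaluate at $y'=y+d$, and set $E=H(y')-H(y)$. If $|E|_P\ge\frac14\varrho(y,s)\|s\|_M$, go to Step 2. Otherwise replace $(y,s)$ by whichever of $(y',d)$ and $(y',-d)$ has the larger $\varrho$, increase $j$ by one, and repeat Step 1.*
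2. *Perform the following update $j$ times. With the current $M=P^{-1}$, choose $v$ attaining $|E|_P$, put $w=d/\|d\|_M$, and set*
$$P\leftarrow P-\tfrac1{10}(vv^T+ww^T). \tag{7}$$

Since $vv^T\preceq P$ and $ww^T\preceq P$, the new matrix $P^+$ in (7) satisfies
$$\tfrac45P\preceq P^+\preceq P,\qquad\det P^+\ge\tfrac45\det P. \tag{8}$$
The determinant bound follows from $\det(I-W)\ge1-\operatorname{tr}W$ for $0\preceq W\preceq I$.

The bisection in Step 1 can be long. The next lemma shows that a long bisection finds a correspondingly large Hessian variation, so that each of its evaluations pays for one useful update.

**Lemma 2.3.** *Algorithm 2.1 terminates and makes exactly one evaluation per update (7). Immediately before each update,*
$$|E|_P>\tfrac18\sigma\|d\|_M. \tag{9}$$

*Proof.* The definition of $e$ gives
$$e(y,s)=e(y',d)-e(y',-d)+Es.$$
If the test in Step 1 fails, then $\|Es\|_P<\frac14\|e(y,s)\|_P$. One of $\|e(y',\pm d)\|_P$ therefore exceeds $\frac38\|e(y,s)\|_P$. As the step is halved, $\varrho$ grows by a factor of at least $3/2$. By (5), Step 1 terminates. Each pass needs new information only at $y'$.

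Initially $\varrho>\sigma/4$. On entering Step 2 we thus have
$$|E|_P/\|d\|_M\ge\varrho/2>(3/2)^{j-1}\sigma/8.$$
By (8), an update multiplies this ratio by at least $(4/5)^{3/2}>2/3$. So (9) holds before each of the $j$ updates. ∎

**Theorem 2.4.** *Let $K\ge1$ be an integer and $\sigma\ge32K^{7/2}\theta_K$. Start from $P=I$, run Algorithm 1.1 at arbitrary base points with this $\sigma$, and apply Algorithm 2.1 after each unsuccessful iteration. Then at most $38K$ updates (7) occur in total.*

*Proof.* Let $m=\min(K,n)$ and $\bar\gamma=\bar\gamma_m$. If $\bar\gamma=0$, then $H$ is constant and no update occurs, so assume $\bar\gamma>0$. We count two kinds of update.

*Updates with $w^TGw>\bar\gamma$.* Suppose that $10m$ of these occur, and let $W$ be the sum of their terms $ww^T/10$. Then $0\preceq W\preceq I$, because $P$ stays positive definite. Also $\operatorname{tr}W\le m$, because $\|w\|\le\|w\|_M=1$. These two facts give $\operatorname{tr}(GW)\le\gamma_1+\dots+\gamma_m=m\bar\gamma$, whereas by construction $\operatorname{tr}(GW)>m\bar\gamma$. Hence there are fewer than $10K$ such updates.

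*Updates with $w^TGw\le\bar\gamma$.* Put $\lambda=\sigma/(8\sqrt{\bar\gamma})$ and $\hat v=P^{-1/2}v$. After changing the sign of $E$ if necessary, $\hat v$ is a unit eigenvector of $P^{1/2}EP^{1/2}$ whose eigenvalue is the spectral norm $|E|_P$ of that matrix. Together with (2), this yields
$$|E|_P\,(2\hat v\hat v^T-I)\preceq P^{1/2}EP^{1/2}\preceq\sqrt{\bar\gamma}\,\|d\|_M\,P^{1/2}AP^{1/2}.$$
Using (9) and $A\succeq0$, we obtain
$$P^{1/2}AP^{1/2}\succeq\lambda(2\hat v\hat v^T-I).$$

Let $A_+$ be the positive part of $A-\frac\lambda2I$. Since $A\preceq A_++\frac\lambda2I$ and $P\preceq I$,
$$Z:=I+\tfrac2{3\lambda}P^{1/2}A_+P^{1/2}\succeq\tfrac43\hat v\hat v^T,\qquad\text{so}\qquad\hat v^TZ^{-1}\hat v\le\tfrac34 .$$
Consider the potential
$$D(P)=\det\big(I+\tfrac2{3\lambda}A_+^{1/2}PA_+^{1/2}\big)=\det Z.$$
It is at least $1$ and is monotone in $P$, so no update increases it. For an update of the present kind, the rank-one determinant formula gives
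$$\frac{D(P^+)}{D(P)}\le\frac{D(P-vv^T/10)}{D(P)}=1-\tfrac1{10}\big(1-\hat v^TZ^{-1}\hat v\big)\le1-\tfrac1{40}.$$

It remains to bound the initial value. We have
$$\log D(I)\le\sum_i\log^+(2a_i/\lambda)=\sum_i\log^+\big(16a_i\sqrt{\bar\gamma}/\sigma\big).$$
For $i\le m$ we have $a_i\sqrt{\bar\gamma}\le L_i$, so the $i$th term is at most the $i$th term of $\mathcal N(\theta_K)$.

If $i>m$, then $m=K$. Each of the first $K$ terms of $\mathcal N(\theta_K)=K$ is at least $\log(L_K/(K^{7/2}\theta_K))$, and so $L_K\le2K^{7/2}\theta_K$. Then $a_i\sqrt{\bar\gamma}\le L_K\le\sigma/16$, and the $i$th term vanishes.

Therefore $\log D(I)\le K$, and there are at most $40K\ln2<28K$ updates of the second kind. ∎

## 3. The complexity of the complete method

Number the successful iterations $k=0,1,\dots$, and attach the index $k$ to their quantities $y,s,g^+,p$. Let $x_{k+1}$ be whichever of $x_k$ and $y_k+s_k$ has the smaller objective value. Define the minorants of $f$
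$$\ell_k(z)=f(y_k+s_k)+(g_k^+)^T(z-y_k-s_k),\qquad\varphi_k=\max_{i<k}\ell_i .$$
Progress is measured by
$$\omega_k=\inf\{\omega\ge0:\ f(x_k)\le\varphi_k(z)+\omega\|z-x_0\|^3\ \text{ for all }z\}. \tag{10}$$
This number is determined by the evaluations already made, and it is nonincreasing in $k$. Taking $z=x_*$ gives
$$f(x_k)-f_*\le\omega_kR^3. \tag{11}$$
The method stops if $\omega_k=0$. Otherwise it makes *attempts* to reduce $\omega_k$ by a prescribed factor.

### 3.1 Bounding the successful iterations of one attempt

An attempt has a parameter $\nu\ge1$. We represent a point $(z,t)\in\mathbb R^{n+1}$ by $u=(\zeta,\tau,\kappa)\in\mathbb R^{n+2}$ with $\kappa>0$, through $z=x_0+\zeta/\kappa$ and $t=\tau/\kappa$. Define the linear forms
$$q_k(u)=\kappa f(x_k)-\tau,\qquad c_i^Tu=\tau-(g_i^+)^T\zeta-\kappa\big(\ell_i(x_0)-\nu p_i\big).$$
Thus $c_i^Tu=\kappa(t-\ell_i(z)+\nu p_i)$.

Let $\mathcal K_k$ be the cone defined by $\kappa\ge0$, $q_k\ge0$, and $c_i^Tu\ge0$ for every successful iteration $i<k$ *of the current attempt*. A pair $(u,\Sigma)$ with $\Sigma\succ0$ is *feasible at $k$* if both of the following hold.

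- The ellipsoid $\{u+\Sigma^{1/2}\xi:\|\xi\|\le1\}$ lies in $\mathcal K_k$. Equivalently, $c^Tu\ge\|c\|_\Sigma$ for each defining form $c$ of $\mathcal K_k$.
- Its centre satisfies $t\ge\varphi_k(z)$, which is a system of linear inequalities in $u$.

Within an attempt, feasibility at $k+1$ implies feasibility at $k$. Writing $\Sigma_{\zeta\zeta}$ for the leading $n\times n$ block, set
$$V(u,\Sigma)=\tfrac12\big(\|\zeta\|^2+\operatorname{tr}\Sigma_{\zeta\zeta}-n\big)-\tfrac12\ln\det\Sigma,$$
$$\Phi_k(u,\Sigma)=V(u,\Sigma)-\nu\ln q_k(u)-(2\nu+1)\ln\kappa .$$
Let $\Psi_k$ be the infimum of $\Phi_k$ over feasible pairs. This is a convex program in $(u,\Sigma^{1/2})$, and it needs no evaluations. Lemma 3.3 shows that $\Psi_k$ is finite whenever it is used.

**Algorithm 3.1 (attempt with parameters $1\le b\le K$).** *Let $\omega$ be the current value of (10). Set*
$$\nu=K/b,\qquad\omega'=2^{-10b}\omega,\qquad\sigma=\tfrac18\omega'\nu^{7/2},\qquad P=I.$$
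*While $\omega_k>\omega'$:*

1. *Find a feasible pair with $\Phi_k(u,\Sigma)\le\Psi_k+1/60$, and put $y=x_k+(z-x_k)/\nu$.*
2. *Apply Algorithm 1.1. If the iteration is successful, form $\ell_k$ and $x_{k+1}$, and increase $k$. Otherwise apply Algorithm 2.1.*

*Abandon the attempt as soon as it has used $600K$ evaluations, keeping $x_k$ and $\varphi_k$.*

We first prove a regularized form of the volume inequality behind the method of inscribed ellipsoids [24].

**Lemma 3.1.** *Let $(u,\Sigma)$ and $(u',\Sigma')$ be feasible at $k$, and let $\bar u=(u+u')/2$. There is a feasible pair $(\bar u,\bar\Sigma)$ with*
$$2V(\bar u,\bar\Sigma)\le V(u,\Sigma)+V(u',\Sigma')-\eta,\qquad\eta=0.$$
*If $c^T(u'-u)\ge\|c\|_{\Sigma'}$ for some $c\ne0$, one may take $\eta=\ln(9/8)$.*

*Proof.* Write $\Sigma=XX^T$ and $\Sigma'=XD^2X^T$, where $D=\operatorname{diag}(d_j)\succ0$. Put $\delta=(u'-u)/2$ and consider
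$$\Sigma_1=\tfrac14X(I+D)^2X^T,\qquad\Sigma_2=XDX^T+\delta\delta^T.$$
For a defining form $a$ of $\mathcal K_k$, put $h=a^Tu\ge\|X^Ta\|$ and $h'=a^Tu'\ge\|DX^Ta\|$. Then
$$\|a\|_{\Sigma_1}\le\tfrac12(h+h'),\qquad\|a\|_{\Sigma_2}^2\le hh'+\tfrac14(h'-h)^2=\tfrac14(h+h')^2.$$
So both matrices give feasible pairs with centre $\bar u$.

In both cases $\bar u\bar u^T+\bar\Sigma\preceq\frac12(uu^T+\Sigma+u'u'^T+\Sigma')$. The quadratic part of $V$ is therefore at most its average over the two given pairs. Computing the determinants shows that we may take, respectively,
$$\eta=\sum_j\ln\frac{(1+d_j)^2}{4d_j}\ge0,\qquad\eta=\ln\big(1+\delta^T(XDX^T)^{-1}\delta\big).$$
If some $d_j\le1/2$, the first value is at least $\ln(9/8)$. Otherwise $XDX^T\preceq2\Sigma'$, and the hypothesis on $c$ gives
$$\delta^T(XDX^T)^{-1}\delta\ge\frac{(c^T\delta)^2}{2\|c\|_{\Sigma'}^2}\ge\frac18.\qquad∎$$

**Lemma 3.2.** *Each successful iteration of an attempt gives $\Psi_{k+1}\ge\Psi_k+1/10$.*

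*Proof.* Let $(u,\Sigma)$ be the pair chosen in Step 1, and let $(u',\Sigma')$ be any pair feasible at $k+1$. Write $q=q_k(u)$, $q'=q_{k+1}(u')$ and $\Delta=f(x_k)-f(x_{k+1})\ge0$. We claim that some pair $(\bar u,\bar\Sigma)$ from Lemma 3.1 satisfies
$$2\Phi_k(\bar u,\bar\Sigma)\le\Phi_k(u,\Sigma)+\Phi_{k+1}(u',\Sigma')-\ln(9/8). \tag{12}$$

Suppose first that $\nu\Delta\kappa\le q$. We have $z=\nu y_k-(\nu-1)x_k$, $\ell_k(y_k)=f(y_k+s_k)+p_k$ and $\ell_k(x_k)\le f(x_k)$. Hence
$$\ell_k(z)\ge f(x_k)-\nu\Delta+\nu p_k,\qquad\text{so}\qquad c_k^Tu\le\nu\Delta\kappa-q\le0.$$
Since $c_k^Tu'\ge\|c_k\|_{\Sigma'}$, Lemma 3.1 applies with $\eta=\ln(9/8)$. Concavity of the logarithm and $q_k(u')\ge q'$ then give (12).

Suppose next that $\nu\Delta\kappa>q$, and let $\rho=\kappa'/\kappa$. Then
$$2q_k(\bar u)=q+\Delta\kappa'+q'\ge q(1+\rho/\nu)+q',$$
and so $q_k(\bar u)^2\ge qq'(1+\rho/\nu)$. Apply Lemma 3.1 with $\eta=0$. The logarithmic terms of $\Phi$ provide a gain of at least
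$$\nu\ln\Big(1+\frac\rho\nu\Big)+(2\nu+1)\ln\frac{(1+\rho)^2}{4\rho}\ge\ln\frac{(1+\rho)^3}{4\rho}\ge\ln\frac{27}{16},$$
so (12) holds again.

The left side of (12) is at least $2\Psi_k$, and $\ln(9/8)-1/60>1/10$. Taking the infimum over $(u',\Sigma')$ completes the proof. ∎

**Lemma 3.3.** *Let $\mu=\nu+1$. At any stage of an attempt at which $\omega_k>\omega'$,*
$$0\le\Psi_k-\tfrac32\mu+\mu\ln\big((3\mu)^{3/2}\omega\big)\le\tfrac38\mu+\ln8+\mu\ln\frac{2\omega}{\omega'}+\tfrac12\ln\det M, \tag{13}$$
*where $M$ is the current matrix.*

*Proof.* For the lower bound, take a feasible pair and write $q=q_k(u)$. The condition on the centre and (10) give $q\kappa^2\le\omega\|\zeta\|^3$.

The change of variables $(\zeta,\tau,\kappa)\mapsto(\zeta,q,\kappa)$ has determinant $\pm1$. Fischer's determinant inequality and the constraints $q_k\ge0$, $\kappa\ge0$ on the ellipsoid therefore give $\det\Sigma\le q^2\kappa^2\det\Sigma_{\zeta\zeta}$. Since $\operatorname{tr}\Sigma_{\zeta\zeta}-n-\ln\det\Sigma_{\zeta\zeta}\ge0$,
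$$\Phi_k\ge\tfrac12\|\zeta\|^2-\mu\ln(\omega\|\zeta\|^3).$$
The right side is smallest at $\|\zeta\|^2=3\mu$, which proves the first inequality.

For the upper bound, $\omega_k>\omega'$ provides a point $z$ with $f(x_k)-\varphi_k(z)>\omega'r^3$, where $r=\|z-x_0\|$. Here $r>0$ because $\omega_k$ is finite. Take
$$\kappa=\sqrt{3\mu}/r,\qquad\zeta=\kappa(z-x_0),\qquad t=f(x_k)-\tfrac12\omega'r^3 .$$
Then $t\ge\varphi_k(z)+\frac12\omega'r^3$, and $q=q_k(u)=\frac12\kappa\omega'r^3$. Let $\Sigma=XX^T$, where
$$X=\begin{pmatrix}P^{1/2}&0&\zeta/2\\0&q/4&\tau/2\\0&0&\kappa/2\end{pmatrix}.$$
The last column is $u/2$. The forms $\kappa$ and $q_k$ have $\Sigma$-norms $\kappa/2$ and $\sqrt5\,q/4$, so their constraints hold.

For a cut $i$ of this attempt, put $h_i=c_i^Tu$. Since $P$ only decreases during the attempt, (6) holds for $g_i^+$ with the current $P$. The arithmetic–geometric mean inequality and the choice of $\sigma$ give
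$$h_i\ge\kappa\big(\tfrac12\omega'r^3+\nu p_i\big)\ge\tfrac32\kappa r(\omega'\nu^2p_i^2)^{1/3}\ge\frac{\sqrt{3\nu}}2\Big(\frac{2\omega'\nu^2}\sigma\Big)^{1/3}\|g_i^+\|_P\ge2\|g_i^+\|_P .$$
Also $h_i\ge q$. Thus
$$\|c_i\|_\Sigma^2=\|g_i^+\|_P^2+q^2/16+h_i^2/4\le h_i^2,$$
and the pair is feasible. Finally,
$$\operatorname{tr}\Sigma_{\zeta\zeta}\le n+\tfrac34\mu,\qquad\det X=\tfrac18q\kappa\sqrt{\det P},\qquad q\kappa^2=\tfrac12(3\mu)^{3/2}\omega'.$$
Substituting these into $\Phi_k$ proves the second inequality. ∎

**Lemma 3.4.** *Let $K$ be an integer. If $\omega\ge2^{20b}\theta_K$, the attempt reaches its target $\omega_k\le\omega'$.*

*Proof.* Since $b^{7/2}\le2^{2b}$ for $b\ge1$, we have $\omega'\ge256b^{7/2}\theta_K$. Hence $\sigma\ge32K^{7/2}\theta_K$.

Run the attempt without its evaluation limit. By Theorem 2.4 and Lemma 2.3, there are at most $38K$ unsuccessful iterations and at most $38K$ evaluations in Algorithm 2.1. By (8), $\ln\det M\le38K\ln(5/4)$.

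Because $\mu\le2K/b$, the right side of (13) is at most
$$K\big(\tfrac34+\ln8+22\ln2+19\ln\tfrac54\big)<23K.$$
By Lemma 3.2, the target is reached within $230K$ successful iterations. Each iteration uses at most two evaluations, so the total is at most $2(230+38)K+38K<600K$. ∎

### 3.2 Complexity on convex objectives

It remains to choose $K$ and $b$ without knowing the spectrum. Let $\bar n$ be the least power of two that is at least $40n$.

**Algorithm 3.2 (complete method).** *Given $x_0$ and $\sigma_0>0$, apply Algorithm 1.1 with $y=x_0$, $P=I$ and $\sigma=\sigma_0,2\sigma_0,4\sigma_0,\dots$ until an iteration is successful. Then, for $K=1,2,4,\dots$, perform the following round, in which $b_0=\max(1,K/\bar n)$.*

1. *Make one attempt for each of $b=b_0,2b_0,4b_0,\dots$, until an attempt is abandoned or the attempt with $b=K$ has been made. Let $\hat b$ be the last value used.*
2. *For each of $b=\hat b/2,\hat b/4,\dots,b_0$, make two attempts. (There are none if $\hat b=b_0$.)*

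Call the sequence in (4) *$\beta$-regular* if $i^\beta L_i$ is nondecreasing for $1\le i\le n$. We can now state the main result.

**Theorem 3.5.** *Let AF.3, AF.6″, AF.7 and AF.8′ hold, and let $L_i$ satisfy (4). For $\epsilon>0$, put*
$$N=\sum_{i=1}^n\log^+\frac{L_iR^3}{i^{7/2}\epsilon}.$$
*After $\mathcal O(1+\log(L_1/\sigma_0))$ start-up evaluations, Algorithm 3.2 ensures (1) within*
$$\mathcal O\Big((1+N)\,\log\big(2+\log^+(L_1R^3/\epsilon)\big)\Big) \tag{14}$$
*further evaluations, with absolute implied constants. If the sequence $L_i$ is $\beta$-regular, then (14) improves to*
$$\mathcal O(1+N), \tag{15}$$
*with a constant depending only on $\beta$.*

*Proof.* We may assume $R>0$. Put $\omega_*=\epsilon/R^3$, so that $N=\mathcal N(\omega_*)$. By (11), it suffices to reach $\omega_k\le\omega_*$.

*Start-up.* By (5), an iteration is successful once $\sigma\ge2L_1$. So the start-up has the stated cost and ends with $\sigma\le4L_1$. For any $z$, with $r=\|z-x_0\|$, inequality (6) and the arithmetic–geometric mean inequality give
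$$f(x_1)-\ell_0(z)\le\|g_0^+\|r-p_0\le2\sigma r^3.$$
Hence $\omega_1\le8L_1$.

*Accuracy after a round.* We show by induction that round $K$ ends with
$$\omega_k\le2^{20b_0}\theta_K. \tag{16}$$
Let $\chi=\log(\omega_k/\theta_K)$. At the start of the round, $\chi\le21K$. This follows from Lemma 2.1(i), together with $\omega_1\le8L_1$ if $K=1$ and the induction hypothesis otherwise.

If Step 1 ends with an abandoned attempt, Lemma 3.4 gives $\chi<20\hat b$. If not, then $\hat b=K$ and the last attempt reduced $\chi$ by at least $10K$. In both cases $\chi\le20\hat b$.

By Lemma 3.4, an attempt with parameter $b$ replaces $\chi$ by at most $\max(\chi-10b,20b)$. Two attempts therefore turn $\chi\le40b$ into $\chi\le20b$. Applying this at each level of Step 2 proves (16).

*Number of rounds.* Let $K_*$ be the least power of two that is at least $\max(1,2N,\mathcal N(2^{-20}\omega_*))$. Lemma 2.1(iii) gives $K_*=\mathcal O(1+N)$. By the choice of $K_*$ and Lemma 2.1(ii),
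$$\theta_{K_*}\le2^{-\max(20,\,K_*/(2n))}\,\omega_*.$$
In round $K_*$ we have $20b_0\le\max(20,K_*/(2n))$. So (16) gives $\omega_k\le\omega_*$ by the end of that round.

*Cost of a round.* Suppose that round $K$ starts with $t_K=\log(\omega_k/\omega_*)>0$. Let $j$ be the number of attempts in Step 1 that reach their own target and still leave $\omega_k>\omega_*$. At most $3j+1$ attempts of the round begin while $\omega_k>\omega_*$. If $j\ge1$, then $10\cdot2^{j-1}b_0\le t_K$. The round thus contributes
$$\mathcal O\big(K\log(2+t_K/b_0)\big) \tag{17}$$
evaluations. Since $t_K\le\log(8L_1/\omega_*)$, summing over $K\le K_*$ proves (14).

*Regular sequences.* Round $1$ consists of a single attempt. For $K\ge2$, let $J=J(\theta_{K/2})\ge1$. Below $\theta_{K/2}$ the slope of $\mathcal N$ is at least $J$, so (16) for the preceding round gives
$$t_K\le20b_0+N/J.$$
If $J=n$, then $Jb_0\ge K/80$. If $J<n$, regularity and $L_{J+1}\le(J+1)^{7/2}\theta_{K/2}$ give
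$$\frac K2=\mathcal N(\theta_{K/2})\le\big(\beta+\tfrac72\big)\sum_{i\le J}\log\frac{J+1}i\le\big(\beta+\tfrac72\big)(J+1)\log\mathrm e .$$
In both cases $Jb_0\ge c_\beta K$ for some $c_\beta>0$ depending only on $\beta$. Hence (17) is $\mathcal O(K\log(2+N/K))$. The sum of these terms over the powers of two $K\le K_*$ is $\mathcal O(1+N)$. ∎

#### 3.2.1 Some remarks on the complexity bound

The algorithm does not use $A$, $G$ or the $L_i$, so Theorem 3.5 holds for all admissible choices at once.

To obtain the table in Section 1, assume $L\ge\sigma_0$, enlarging $L$ if necessary. For the first three rows take $L_i=Li^{-\beta}$, with $\beta=0$ in the first row and $\beta=3/2$ in the third. The latter choice is valid because $a_i$ and $\bar\gamma_i$ are then both at most $\operatorname{tr}A/i$. Now apply (15) and the estimate
$$\sum_{i\le n}\log^+(x/i)=\mathcal O\big(n\log(1+x/n)\big)$$
with $x=Q^{2/(7+2\beta)}$. The last two rows follow from (14).

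Compared with [8, Theorem 3.3], no bounded level set, gradient Lipschitz constant or fixed lower bound on $\sigma$ is needed. The price is in arithmetic. The method stores its cuts and solves auxiliary convex programs, so our bounds concern evaluations rather than running time.

### 3.3 On the tightness of the complexity bounds

Let $A$ and $G$ be diagonal with nonincreasing diagonal entries. Up to a rotation, this includes every $A$ with $G=I$ or $G=A$. Define
$$N_-=\max_{1\le m\le n}\ m\log^+\frac{a_m\sqrt{\gamma_m}\,R^3}{m^{7/2}\epsilon}.$$

**Theorem 3.6.** *There are absolute constants $c,C>0$ with the following property. Suppose that a deterministic method returns a point satisfying (1) for every $f$ that obeys AF.3, AF.6″ and AF.7 and has a minimizer within distance $R$ of $x_0$. Then it needs at least $cN_--C$ evaluations on some such $f$, even if it knows $A$, $G$ and $R$.*

The proof is in the appendix. To compare the two theorems, take $G=I$, $\sigma_0\le a_1$ and $L_i=a_i$, and leave aside the start-up cost. Let $J=J(\epsilon/R^3)$. Taking $m=\lfloor J/2\rfloor$ when $J\ge2$ shows that $J\le1+N_-$.

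- **Regular spectra.** If the $a_i$ are $\beta$-regular, comparing each term of $N$ with the $J$th gives $N\le N_-+(\beta+\frac72)J\log\mathrm e$. So (15) is optimal up to a constant, in every dimension.
- **Arbitrary spectra.** The $i$th term of $N$ is at most $N_-/i$. So for every $A$, the bound (14) is within a factor $\mathcal O(\log^2(2+N_-))$ of optimal.
- **Geometric decay and low rank.** If $a_i=L2^{1-i}$, or if $A$ is $L$ times a projection, then $N=\mathcal O(1+N_-)$. Only the factor $\log\log Q$ separates the two bounds.

The third row of the table is also sharp when $n\ge Q^{1/5}$. Take $A=G$ equal to $L^{2/3}/m$ times a projection of rank $m=\lceil Q^{1/5}/4\rceil$.

## 4. Conclusions

When the regularization norm is learned from Hessian differences, the evaluation complexity of convex minimization is governed by the spectrum of the Hessian's variation. The exponent $1/2$ of [8], and the exponent $2/7$ of optimal accelerated methods, are replaced by $2/(7+2\beta)$ for every rate $\beta$ of polynomial decay. This requires no knowledge of the problem and is optimal among deterministic methods.

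Three questions remain open. The first is whether the logarithmic gaps for irregular spectra can be closed. The second is whether the averages $\bar\gamma_i$ in (4) can be replaced by the eigenvalues $\gamma_i$ when $G$ is unknown. The third is whether the same bounds can be attained with linear algebra no more expensive than that of ARC.

## References

[1] A. Agafonov, A. Ashabokov, A. D'yakonov, M. Takáč, A. Gasnikov, and D. Kamzolov, *Optimal parameter-free second-order acceleration with inexact Hessians under generalized smoothness*, arXiv:2609.32977, 2026.

[2] Y. Arjevani, O. Shamir, and R. Shiff, *Oracle complexity of second-order methods for smooth convex optimization*, Math. Program. 178 (2019), pp. 327–360.

[3] O. Axelsson and G. Lindskog, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math. 48 (1986), pp. 499–523.

[4] D. Azagra, *Global and fine approximation of convex functions*, Proc. London Math. Soc. 107 (2013), pp. 799–824.

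[5] C.S. Bai, *Tight lower bounds under matched high-order Hölder smoothness and uniform convexity*, arXiv:2611.05527, 2026.

[6] E.G. Birgin, J.L. Gardenghi, J.M. Martínez, S.A. Santos, and Ph.L. Toint, *Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models*, Math. Program. 163 (2017), pp. 359–368.

[7] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, and A. Sidford, *Optimal and adaptive Monteiro–Svaiter acceleration*, NeurIPS, 2022.

[8] C. Cartis, N.I.M. Gould, and Ph.L. Toint, *Evaluation complexity of adaptive cubic regularization methods for convex unconstrained optimization*, Optim. Methods Softw. (2011), doi:10.1080/10556788.2011.602076.

[9] C. Cartis, Z. Shao, and E. Tansley, *Random subspace cubic-regularization methods, with applications to low-rank functions*, arXiv:2501.09734, 2025.

[10] L. Chen, C. Liu, L. Luo, J.C.S. Lui, and J. Zhang, *Optimal convex optimization with inexact second-order oracles*, arXiv:2607.24520, 2026.

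[11] C. Guzmán and A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity 31 (2015), pp. 1–14.

[12] E. Hazan, A. Agarwal, and S. Kale, *Logarithmic regret algorithms for online convex optimization*, Mach. Learn. 69 (2007), pp. 169–192.

[13] R. Jiang, P. Raman, S. Sabach, A. Mokhtari, M. Hong, and V. Cevher, *Krylov cubic regularized Newton: A subspace second-order method with dimension-free convergence rate*, arXiv:2401.03058, 2024.

[14] N. Karmarkar, *A new polynomial-time algorithm for linear programming*, Combinatorica 4 (1984), pp. 373–395.

[15] D. Kovalev and A. Gasnikov, *The first optimal acceleration of high-order methods in smooth convex optimization*, arXiv:2205.09647, 2022.

[16] G. Lan, *Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization*, Math. Program. 149 (2015), pp. 1–45.

[17] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh, *The complexity of convex optimization with mismatched geometry*, arXiv:2609.32910, 2026.

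[18] D. Martínez-Rubio, B. Bullins, C. Guzmán, and M. Molina, *Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization*, arXiv:2609.21880, 2026.

[19] R.D.C. Monteiro and B.F. Svaiter, *An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods*, SIAM J. Optim. 23 (2013), pp. 1092–1125.

[20] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[21] Yu. Nesterov, *Accelerating the cubic regularization of Newton's method on convex problems*, Math. Program. 112 (2008), pp. 159–181.

[22] Yu. Nesterov and B.T. Polyak, *Cubic regularization of Newton method and its global performance*, Math. Program. 108 (2006), pp. 177–205.

[23] N.Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer, 1985.

[24] S.P. Tarasov, L.G. Khachiyan, and I.I. Erlikh, *The method of inscribed ellipsoids*, Soviet Math. Dokl. 37 (1988), pp. 226–230.

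[25] *Optimal oracle complexity across all dimensions with quadratic work per iteration*, arXiv:2612.37288, 2026.

## Appendix

*Proof of Theorem 3.6.* We smooth the resisting oracle on the cube [20] locally, as in [11]. The smoothing uses the two-variable smooth maximum of [4], which is also used for lower bounds in [5]. Let $m\le n$ be a power of two.

**Smooth maxima.** By mollifying $|t|$, fix a smooth even convex function $\psi$ with $|\psi'|\le1$, $|t|\le\psi(t)\le|t|+1$, and $\psi(t)=|t|$ for $|t|\ge1$. Define
$$S_w(a,b)=\frac{a+b}2+w\,\psi\Big(\frac{a-b}{2w}\Big).$$
This function is convex and nondecreasing in each argument. It lies between $\max(a,b)$ and $\max(a,b)+w$, and it equals $\max(a,b)$ when $|a-b|\ge2w$.

Let $\mathcal C(\Lambda)$ be the class of smooth convex functions on $\mathbb R^m$ whose derivatives along every unit direction satisfy $|h'|\le1$, $h''\le\Lambda$ and $|h'''|\le\Lambda^2$. Their Hessians are $\Lambda^2$-Lipschitz, because a symmetric trilinear form on a Euclidean space attains its norm on the diagonal. With $c_\psi=\max(\|\psi''\|_\infty,\|\psi'''\|_\infty^{1/2})$, we have
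$$a,b\in\mathcal C(\Lambda)\ \Longrightarrow\ S_w(a,b)\in\mathcal C(\Lambda+c_\psi/w). \tag{A1}$$
To see this, put $d=(a-b)/2$. The first three derivatives of $S_w(a,b)$ along a line are convex combinations of those of $a$ and $b$, plus the respective terms
$$0,\qquad\psi''d'^2/w,\qquad3\psi''d'd''/w+\psi'''d'^3/w^2.$$
Since $|d'|\le1$ and $|d''|\le\Lambda/2$, (A1) follows.

**One block of $m$ queries.** Fix a centre $z\in\mathbb R^m$ and a scale $\delta>0$. At the $i$th query $x$, choose an unused coordinate $j_i$ maximizing $|x_j-z_j|$. Set $z'_{j_i}=z_{j_i}\pm\delta$, with the sign chosen so that
$$|x_{j_i}-z'_{j_i}|=|x_{j_i}-z_{j_i}|+\delta.$$
Put $w_l=(3/2)^l\delta/(104m)$ and $F_i(x)=w_0\psi((x_{j_i}-z'_{j_i})/w_0)$. Whatever the later choices are, the $i$th query satisfies $F_i\ge F_{i'}$ for all $i'>i$.

Place $F_1,\dots,F_m$ in order at the leaves of a complete binary tree. Let $e_0=0$ and $e_l=2e_{l-1}+4w_l$. To a node of height $l\ge1$, assign the function
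$$S_{w_l}\big(F_{\rm left}+e_{l-1}+3w_l,\ F_{\rm right}\big).$$
By induction, this function exceeds the maximum of its leaves by an amount in $[0,e_l]$.

Let $F$ be the function at the root. We have $e_{\log m}\le12mw_0$ and $\sum_{l\ge0}1/w_l=3/w_0$. With (A1), this gives
$$\|x-z'\|_\infty\le F(x)\le\|x-z'\|_\infty+\delta/8,\qquad F\in\mathcal C(312c_\psi m/\delta). \tag{A2}$$

At the $i$th query, consider a node whose left subtree contains leaf $i$. Its first argument exceeds its second by at least $3w_l$, so near the query its right subtree has no effect. Thus $F$ is determined near that query by $F_1,\dots,F_i$. The query can therefore be answered before the later choices are made.

**Several blocks.** Let $C_\psi=624c_\psi$. We claim that, for every integer $r\ge0$, centre $z$ and scale $\delta$, an adversary can answer $rm$ queries consistently with some $h\in\mathcal C(C_\psi m/\delta)$ such that:

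(a) $0\le h(x)\le\|x-z\|_\infty+2\delta$ for all $x$;

(b) $h$ has a minimizer within $\ell_\infty$-distance $2\delta$ of $z$;

(c) $h-\min h\ge2^{-14r}\delta$ at every query.

For $r=0$, take $h=0$. For $r\ge1$, answer the first $m$ queries with $F$. Pass the remaining queries to the adversary for $r-1$ blocks, centre $z'$ and scale $\delta/16$, whose function we call $\tilde h$. Answer them according to
$$h=S_{\delta/8}\big(F,\ \delta/2+2^{-10}\tilde h\big).$$
Both arguments lie in $\mathcal C(C_\psi m/(2\delta))$, so (A1) gives $h\in\mathcal C(C_\psi m/\delta)$.

Write $t=\|x-z'\|_\infty$. By (A2) and property (a) of $\tilde h$, we have $0\le h\le t+3\delta/4$. Since $\|z'-z\|_\infty=\delta$, this proves (a).

Each of the first $m$ queries has $t\ge\delta$. There the first argument exceeds the second by at least $t-\delta/2-2^{-10}(t+\delta/8)>\delta/4$. So $h=F$ near these queries, and the answers are consistent.

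At the minimizer of $\tilde h$ given by (b), we have $t\le\delta/8$, and hence $F\le\delta/4$. There $h$ equals its second argument, which is a lower bound for $h$ everywhere. This point therefore minimizes $h$, which proves (b). Moreover,
$$\min h=\delta/2+2^{-10}\min\tilde h\le3\delta/4.$$
The gap is thus at least $\delta/4$ at the first $m$ queries, and at least $2^{-10}2^{-14(r-1)}\delta/16$ at the others. This proves (c).

**Scaling.** Assume $x_0=0$ and $a_m\gamma_m>0$. Take $z=0$, $\delta=R/(2\sqrt m)$ and $\Lambda=C_\psi m/\delta$, and set
$$f(x)=a_m\sqrt{\gamma_m}\,\Lambda^{-2}\,h(x_1,\dots,x_m).$$
If $\Pi$ is the projection onto the first $m$ coordinates, then
$$H(x)-H(y)\preceq a_m\sqrt{\gamma_m}\,\|\Pi(x-y)\|\,\Pi\preceq\|x-y\|_G\,A.$$
By (b), $f$ has a minimizer of norm at most $R$.

Put $B_m=a_m\sqrt{\gamma_m}R^3/(m^{7/2}\epsilon)$. By (c), all $rm$ queries have error at least $2^{-14r}B_m\epsilon/(8C_\psi^2)$. Counting the output as a final query, the method therefore needs at least
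$$\frac m{14}(\log B_m-C_1) \tag{A3}$$
evaluations, where $C_1=14+\log(8C_\psi^2)$.

Finally, assume $N_->0$, let $m_*$ attain it, and put $D=2^{2C_1/7}$. If $m_*\ge D$, choose a power of two $m\in(m_*/(2D),m_*/D]$. Then $B_m\ge2^{C_1}B_{m_*}$, and (A3) is at least $N_-/(28D)$. If $m_*<D$, choose $m=1$. Then (A3) is at least $(N_-/D-C_1)/14$. ∎
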